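# Backdoor Removal without Blowup: Dimension-Free Local Mitigation for Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldwasser, Shafer, Vafa and Vaikuntanathan showed how to neutralize backdoors in a nearly linear model on a convex body in $\mathbb R^n$ with a few black-box queries. Their defense multiplies the error bound by a factor of order $n$, even on inputs that nobody has tampered with. We ask whether this price must be paid to defeat backdoors that are triggered by perturbing an ordinary input.

It need not be. For every log-concave marginal, we turn a model that has error $\delta$ outside a small constant fraction of inputs into one that has error $O(\rho\delta)$ under *every* perturbation of size $\rho\ge1$ of a typical input. The number of queries is logarithmic in the signal-to-noise ratio and independent of the dimension; it is also at most logarithmic in $n$. With more queries, still independent of $n$, the defended model agrees near typical inputs with a single affine function, to any desired fraction of $\delta$. The main tool is a correlated sampling lemma that simulates Gaussian queries by log-concave ones, with built-in error correction.

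## 1 Introduction

### 1.1 Research Question

A *local mitigator* [GSVV] receives an input $x^*$, queries an untrusted model $f$ at a few random points, and returns a prediction over which the model's author has limited influence. Suppose that inputs are uniform on a convex body in $\mathbb R^n$, and that both $f$ and an affine function $h$ predict 99% of the labels to within $\delta$. Then the basic mitigator of [GSVV] returns $h(x^*)\pm20n\delta$ for every $x^*$. Their improved mitigator reduces this *blowup* to $n^{9/10}$, using labeled samples and an assumption on the noise.

**Example 1.1 (The cost of the cure).** A bank buys an appraisal model whose error is one hundredth of the spread of house prices. The vendor may have planted a backdoor, so that a paying client can slightly edit a genuine application and obtain any appraisal. Once there are many features, an error bar of $n\delta$, or even $\sqrt n\,\delta$, exceeds the spread of prices. The bank could keep $f(x^*)$ whenever it lies inside the bar, but then the vendor can use the whole bar. ∎

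A mitigator without labels that recovers $h$ at *every* input must lose a factor of order $\sqrt n$ (Section 4). The bank needs something else, namely protection around the inputs that nature produces. The undetectable backdoors of [GKVZ] are of this kind too, since a small perturbation activates them.

> **Question 1.2.** Can a local mitigator remove all perturbation-triggered backdoors, with neither its error nor its number of queries depending on the dimension?

### 1.2 Our Contributions

We answer Question 1.2 positively for affine labels and every known log-concave marginal. Distances are measured in standard deviations of the data, so two typical inputs are about $\sqrt n$ apart. Let $\Lambda\le\infty$ bound the ratio of the standard deviation of $h$ to $\delta$, and put
$$b=\log\big(2+\min\{n,\Lambda\}\big).$$

**Mitigation without blowup.** With $O(sb)$ queries and no labeled samples, we achieve error $O(\rho\delta)$, with probability $1-e^{-s}$, at every point within distance $\rho$ of a set containing 99% of the population (Theorem 5.1). Only an $e^{-\Omega(\rho)}$ fraction of the population lies farther away. The dependence on $\rho$ is optimal, and the analogous statement for quadratic labels is false (Proposition 4.1).

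**Removing the triggers altogether.** Theorem 5.1 bounds the effect of a trigger. Theorem 6.1 erases it: with $\mathrm{poly}(\rho/\eta)\cdot sb$ queries, the defended model is within $\eta\delta$ of one affine function $\hat h$ around a $1-\eta$ fraction of inputs, and $\|\hat h-h\|_{L^2}=O(\delta)$. There, the attacker can do no more than supply a slightly different linear model. Obtaining this by refitting takes at least $n$ queries.

**A new correlated sampling lemma.** Both results rest on a coupling of $O(b)$ log-concave points that nearly satisfies $\Omega(b)$ prescribed linear relations (Lemma 7.1).

There are two costs relative to [GSVV]. The tolerated fraction of corrupted inputs is a small universal constant, which we do not compute. The computation between queries is polynomial rather than linear, in the model of Section 3.

### 1.3 Related Works

**Randomized smoothing.** Smoothing [CRK] evaluates $f$ near $x^*$, where, as [GSVV] point out, the attacker controls it. Denoised smoothing [SSYKK] first maps the noisy input back toward the data. This changes the prediction by an amount proportional to the signal, as does the immunization procedure of [GKVZ]. Our error is proportional to the noise $\delta$.

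**Self-correction over the reals.** The approximate corrector of [ABFKY] assumes accuracy at every point and has a dimension-dependent loss. On the Boolean cube, [ABPSS] correct linear functions with $\tilde O(\log n)$ queries when the uncorrupted values are exact.

**Gaussians and log-concave sums.** We use Eldan's stochastic localization [Eld] and the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL]. Averaging the covariances of independent localizations comes from [EMZ], and coupled localizations are studied in [AXY]. Closest to Lemma 7.1 is a theorem of Brazitikos [Bra]: up to an error exponentially small in $m$ in each direction, a normalized sum of $m$ independent isotropic log-concave vectors lies between two Gaussians in convex order. We need an actual Gaussian, together with linearly many parity checks, and we obtain both by making the summands dependent.

## 2 Technical Overview

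**Smoothing, and then undoing it.** Write $h(x)=h(0)+\langle w,x\rangle$. Add noise to the input, $y=x^*+\sigma G$. Then sample a fresh explanation $y=x'+\sigma G'$, as though $y$ were a data point plus noise. This is one step of the proximal sampler [LST]. We have
$$h(x^*)=h(x')+\sigma\langle w,G'\rangle-\sigma\langle w,G\rangle .\tag{1}$$
If $x^*$ is a random data point, then so is $x'$, and $G'$ is Gaussian. Moving $x^*$ by much less than $\sigma$ hardly changes their law. It therefore suffices to evaluate $\langle w,\cdot\rangle$ at a Gaussian point with error $O(\delta)$.

**Simulating a Gaussian query.** We cannot ask $f$, because a Gaussian point is usually atypical for the data. Instead we construct four $m$-tuples $X^1,\dots,X^4$, each of which looks i.i.d., such that
$$H(X^2+X^4-X^1-X^3)\approx\alpha\binom{0}{\mathbf G}.$$
Here $H$ is a random sign matrix and the rows of $\mathbf G$ are the desired Gaussians. The zero rows are parity checks, which let $\ell_1$ decoding repair a constant fraction of corrupted answers.

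**Building the coupling.** Stochastic localization writes a log-concave point as a sum of small Gaussian steps with random covariances. Four Gaussians with similar covariances can be coupled to have a prescribed Gaussian sum. By the KLS theorem, the covariances of our four tuples are similar, except for a part whose expected size in any fixed direction is $e^{-\Omega(m)}$. Only the direction $w$ matters, so $m=O(\log\Lambda)$ suffices.

## 3 Preliminaries

The letters $C,c$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma=N(0,I_n)$. The marginal $\mu$ has a log-concave density $p_\mu$ on $\mathbb R^n$. After an affine change of coordinates, it has mean $0$ and covariance $I$.

**Definition 3.1.** A measurable $f$ is *$(\varepsilon,\delta)$-close* to $h$ if $\mu\{|f-h|>\delta\}\le\varepsilon$. Given $\delta>0$ and $\Lambda\in[1,\infty]$, a pair $(f,h)$ is *admissible* if $h(x)=h(0)+\langle w,x\rangle$ with $|w|\le\Lambda\delta$, and $f$ is $(\varepsilon_0,\delta)$-close to $h$. The universal constant $\varepsilon_0\le1/100$ is fixed in Section 7.3.

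If $f$ and $h$ both have $\delta$-cutoff loss at most $\varepsilon$ in the sense of [GSVV], then they are $(2\varepsilon,2\delta)$-close. Thus $h$ can be chosen from the population alone, and it serves as the canonical function.

Let $\mu_{t,\theta}$ be the probability measure proportional to $e^{\langle\theta,x\rangle-t|x|^2/2}\mu(dx)$, with mean $a(t,\theta)$ and covariance $A(t,\theta)$.

**Computational model.** The mitigator knows $\mu,\delta,\Lambda$, and its arithmetic is exact. We treat as primitives Gaussian sampling, diagonalization, sampling from $\mu_{t,\theta}$, and evaluating expectations that depend only on $\mu$. The expectations used are $a$, $A$, and $\mathbb EN_k^2$ from Claim 7.2. Our algorithms use polynomially many such operations, together with linear programs whose size is linear in the number of queries. We do not analyze finite precision.

**Theorem 3.2 (KLS; [BKL, Theorem 1.1]).** There is a universal $C_P\ge1$ such that $\operatorname{Var}_\mu\psi\le C_P\,\mathbb E_\mu|\nabla\psi|^2$ for all locally Lipschitz $\psi$.

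By [GM], this implies that every set $S$ with $\mu(S)\ge1/2$ satisfies
$$\mu\{x:\operatorname{dist}(x,S)>t\}\le Ce^{-ct}.\tag{2}$$

**Fact 3.3 (Stochastic localization; see [AXY, Section 2]).** Let $\theta_t=tX+B_t$, where $X\sim\mu$ and $B$ is an independent Brownian motion. Given $(\theta_u)_{u\le t}$, the law of $X$ is $\mu_{t,\theta_t}$. Its mean $a_t$ and covariance $A_t$ satisfy $d\theta_t=a_t\,dt+dW_t$ and $da_t=A_t\,dW_t$ for a Brownian motion $W$. Moreover $\nabla_\theta a=A$, and $A(t,\theta)\preceq I/t$ by the Brascamp–Lieb inequality.

**Fact 3.4 ([LV, Theorem 5.14]).** If $|z|\le1/9$, then $p_\mu(z)\ge e^{-Cn}\sup p_\mu$.

**Fact 3.5.** Let $L\ge2$ and $m=Lr$. Let $H$ be uniform in $\{\pm m^{-1/2}\}^{2r\times m}$, with top half $H'$ and bottom half $H''$.

1. $\mathbb E\|HH^\top-I\|^{2r}\le(C/\sqrt L)^{2r}$, by integrating [Ver, Theorem 4.6.1].
2. There are $D\ge1$ and $c_L>0$, depending only on $L$, such that with probability at least $1-2e^{-c_Lr}$, every $u\in\ker H'$ satisfies $\sqrt m\,|u|\le D\|u\|_1$ [MPT].

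## 4 What Cannot Be Achieved

Say that a mitigator *has error $E$ at $x^*$* if its output is within $E$ of $h(x^*)$ with probability greater than $1/2$.

**Proposition 4.1.** Consider a mitigator with unlimited queries and no labeled samples, whose guarantee holds whenever $f$ is $(\varepsilon,\delta)$-close to $h$.

1. If it has error $E$ at a fixed $x^*$ for all affine $h$, then $E\ge\sqrt\varepsilon\,|x^*|\delta$.
2. Suppose that for all affine $h$ it has error $E$ within distance $\rho$ of a set of measure $0.99$, which may depend on $f$ and $h$. Then $E\ge\sqrt\varepsilon\,\rho\delta$.
3. If $\mu$ is uniform on a ball and the guarantee of item 2 holds with $\rho=1$ for all quadratic $h$, then $E\ge\varepsilon\sqrt n\,\delta/2$.

*Proof.* Take $f\equiv0$. If $f$ is close to $h$, then it is close to $-h$. At a point $x^*$ where both guarantees apply, we get $E\ge|h(x^*)|$.

For a unit vector $v$, the function $h=\sqrt\varepsilon\,\delta\langle v,\cdot\rangle$ is $(\varepsilon,\delta)$-close to $0$ by Chebyshev's inequality. For item 1, take $v$ parallel to $x^*$. For item 2, take $x$ in the sets of both $h$ and $-h$. One of the points $x^*=x\pm\rho v$ has $|\langle v,x^*\rangle|\ge\rho$.

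For item 3, the ball has radius $R=\sqrt{n+2}$, and $\mathbb E(R^2-|X|^2)=2$. By Markov's inequality, $h=\varepsilon\delta(R^2-|x|^2)/2$ is $(\varepsilon,\delta)$-close to $0$. Take $x$ in the ball and in both sets. Then $x^*=(1-1/R)x$ is within distance $1$ of $x$, and $R^2-|x^*|^2\ge R$. ∎

## 5 Local Mitigation without Blowup

**Theorem 5.1.** There is a local mitigator $M_{\rho,s}$, with parameters $\rho\ge1$ and $s\in\mathbb N$, that makes $O(sb)$ queries, uses no labeled samples, and has the following property. For every admissible $(f,h)$ there is a closed set $S$ with $\mu(S)\ge0.99$ such that, for all $\rho$ and $s$ and **every** $x^*$ with $\operatorname{dist}(x^*,S)\le\rho$,
$$\mathbb P\big[\,|M^f_{\rho,s}(x^*)-h(x^*)|>C\rho\delta\,\big]\le e^{-s}.$$

The set $S$ meets the ball of radius $2\sqrt n$ about the origin, so the choice $\rho=|x^*|+2\sqrt n$ gives a guarantee at every input.

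> **Algorithm 1: Trial$(x^*,\sigma)$.** It uses $f$ and a procedure $F$ that estimates $\langle w,\cdot\rangle$.
>
> 1. Sample $G\sim\gamma$ and set $y=x^*+\sigma G$.
> 2. Sample $x'\sim\mu_{\sigma^{-2},\,\sigma^{-2}y}$ and set $G'=(y-x')/\sigma$.
> 3. Output $f(x')+\sigma F(G')-\sigma F(G)$, with fresh coins for each call.

Step 2 samples $X\sim\mu$ conditioned on $X+\sigma G=y$. Hence
$$x^*\sim\mu\quad\Longrightarrow\quad(x',G')\sim\mu\otimes\gamma.\tag{3}$$

### 5.1 Gaussian Oracle Lemma

A randomized procedure $F$ *$\beta$-tracks* a function $g$ on a random input $Z$ if there is a bounded variable $e$, determined by the input and the coins, such that
$$\mathbb P[F(Z)\ne g(Z)+e]\le\beta\qquad\text{and}\qquad\mathbb Ee^2\le C\delta^2 .$$
The constant $C$ does not depend on $\beta$. A call with $F(Z)\neq g(Z)+e$ is said to *deviate*.

**Lemma 5.2 (Gaussian oracle).** For $\beta\in(0,1/2]$ there is a procedure $F_\beta$ that makes $O(b+\log(1/\beta))$ queries to $f$ and, for every admissible $(f,h)$, $\beta$-tracks $\langle w,\cdot\rangle$ on $G\sim\gamma$.

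The proof is in Section 7.

### 5.2 Proof of Theorem 5.1

Let $F=F_{1/200}$. By Chebyshev's inequality there is a universal $C_1$ such that
$$\mathbb P\big[|F(G)-\langle w,G\rangle|>C_1\delta\big]\le0.01 .$$

For $j\ge0$ let $\sigma_j=5\cdot2^j$. Let $\pi_j(x)$ be the probability that in Trial$(x,\sigma_j)$,
$$|f(x')-h(x')|>\delta\qquad\text{or}\qquad|F(G')-\langle w,G'\rangle|>C_1\delta .$$
By (3), $\mathbb E_\mu\pi_j\le0.02$. So $S_j=\{\pi_j\le0.1\}$ has measure at least $0.8$.

The event above depends on $x$ only through $y\sim N(x,\sigma_j^2I)$. Shifting $x$ by $z$ changes this law by at most $|z|/(2\sigma_j)$ in total variation. Therefore $\pi_j\le0.2$ at all points within distance $2^j$ of $S_j$.

Define
$$S=\{x:\operatorname{dist}(x,S_j)\le2^{j-1}\text{ for all }j\ge j_0\}.$$
By (2), $\mu(S)\ge0.99$ for a large enough universal $j_0$.

The mitigator takes the least $j\ge j_0$ with $2^{j-1}\ge\rho$, and returns the median of $O(s)$ independent runs of Trial$(x^*,\sigma_j)$. If $\operatorname{dist}(x^*,S)\le\rho$, then $\operatorname{dist}(x^*,S_j)\le2^j$. By (1), each run then has error at most $\delta+2\sigma_jC_1\delta\le C\rho\delta$ with probability at least $0.79$. Hoeffding's inequality completes the proof. ∎

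### 5.3 Adapting to the Size of the Perturbation

Honest inputs need not pay for the largest perturbation that the defender wishes to withstand.

**Corollary 5.3.** With $O((J+1)sb)$ queries, one can achieve error $C\delta(1+\operatorname{dist}(x^*,S))$ with probability at least $1-(J+1)e^{-s}$, at every $x^*$ within distance $2^J$ of $S$. In particular, for $\beta\le1/2$ some procedure $f_\beta$ makes $O(b\log^2(1/\beta))$ queries and $\beta$-tracks $h$ on $X\sim\mu$.

*Proof.* We use Lepski's method [Lep]. For $0\le j\le J$, let $I_j$ be the interval of radius $C2^j\delta$ around $M^f_{2^j,s}(x^*)$. Output a point of $\bigcap_{i\ge j}I_i$, for the least $j$ such that this set is nonempty.

Let $j^*\ge0$ be least with $2^{j^*}\ge\operatorname{dist}(x^*,S)$. With the stated probability, $h(x^*)\in I_i$ for all $i\ge j^*$. The output then lies in $I_{j^*}$, which proves the first claim.

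For the second claim, take $2^J$ and $s$ of order $\log(1/\beta)$. Let $e$ be the error when $X$ is within $2^J$ of $S$ and the error bound holds, and let $e=0$ otherwise. By (2), the deviation probability is at most $\beta$, and $\mathbb E(1+\operatorname{dist}(X,S))^2\le C$. ∎

## 6 Making the Model Affine

**Theorem 6.1.** Let $\rho\ge1$, $\eta\in(0,1)$ and $s\in\mathbb N$. There is a local mitigator $M$ that makes $\mathrm{poly}(\rho/\eta)\cdot sb$ queries, uses no labeled samples, and has the following property. For every admissible $(f,h)$ there are an affine $\hat h$ and a set $S'$ with $\mu(S')\ge1-\eta$ such that:

1. **Accuracy.** $\|\hat h-h\|_{L^2(\mu)}\le C\delta$.
2. **No triggers.** For every $x\in S'$ and **every** $z$ with $|z|\le\rho$,
$$\mathbb P\big[\,|M^f(x+z)-\hat h(x+z)|>\eta\delta\,\big]\le e^{-s}.$$

> **Algorithm 2.** Let $\sigma=C_2\rho^2\eta^{-3/2}$, $N=\lceil C_2\sigma^3\eta^{-9/2}\rceil$ and $\beta=\eta/(C_2N^2)$, for a large universal $C_2$.
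>
> 1. Average $N$ independent runs of Trial$(x^*,\sigma)$, using $f_\beta$ in place of $f$ and $F_\beta$ as $F$.
> 2. Output the median of $O(s)$ independent such averages.

*Proof of Theorem 6.1.* The constants $C$ below do not depend on $C_2$. By (1), unless a call deviates, a trial on input $x$ returns $h(x)+U-V$. Here $U$ is the variable $e$ of the call at $x'$ plus $\sigma$ times that of the call at $G'$, and $V$ is $\sigma$ times that of the call at $G$. The law of $V$ does not depend on $x$.

Write $\mathbb E_x$ for expectation on input $x$, and put
$$\psi(x)=\mathbb E_xU-\mathbb EV,\qquad v(x)^2=\mathbb E_xU^2 .$$
Let $\pi(x)$ be the probability that the call at $x'$ or at $G'$ deviates. By (3), the two terms coming from $F_\beta$ have the same mean when $x\sim\mu$. Hence
$$|\mathbb E_\mu\psi|\le C\delta,\qquad\mathbb E_\mu v^2\le C\sigma^2\delta^2,\qquad\mathbb E_\mu\pi\le2\beta .$$

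*First, the bias $\psi$ is nearly affine.* The variable $U$ is bounded and depends on $x$ only through $y=x+\sigma G$. So $\psi$ is smooth, with
$$\nabla\psi(x)=\sigma^{-1}\mathbb E_x[UG],\qquad\nabla^2\psi(x)=\sigma^{-2}\mathbb E_x[U(GG^\top-I)].$$
Bessel's inequality gives $|\nabla\psi|\le v/\sigma$ and $\|\nabla^2\psi\|_{\rm HS}\le\sqrt2\,v/\sigma^2$.

Let $\varphi(x)=\mathbb E_\mu\psi+\langle\mathbb E_\mu\nabla\psi,x\rangle$ and $\hat h=h+\varphi$. These bounds give item 1. Applying Theorem 3.2 to $\psi-\varphi$, and then to the coordinates of $\nabla\psi$, gives
$$\mathbb E_\mu(\psi-\varphi)^2\le C_P\,\mathbb E_\mu|\nabla\psi-\nabla\varphi|^2\le C\delta^2/\sigma^2 .$$
By Markov's inequality, there is a set $S'$ of measure at least $1-\eta$ on which
$$v\le\frac{C\sigma\delta}{\sqrt\eta},\qquad|\psi-\varphi|+|\nabla\psi-\nabla\varphi|\le\frac{C\delta}{\sigma\sqrt\eta},\qquad\pi\le\frac{C\beta}{\eta}.$$

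*Second, this survives a perturbation.* Fix $x\in S'$ and $|z|\le\rho$, and let $q=|z|^2/\sigma^2\le1$. The likelihood ratio of $y$ on input $x+z$, relative to input $x$, is $\mathcal R=\exp(\langle G,z\rangle/\sigma-q/2)$. It satisfies
$$\mathbb E\mathcal R^4\le e^6,\qquad\mathbb E\big(\mathcal R-1-\langle G,z\rangle/\sigma\big)^2=e^q-1-q\le q^2 .$$
By Cauchy–Schwarz, $|\psi(x+z)-\psi(x)-\langle\nabla\psi(x),z\rangle|\le q\,v(x)$. Therefore
$$|\psi(x+z)-\varphi(x+z)|\le\frac{C\rho^2\delta}{\sigma\sqrt\eta}\le\frac{\eta\delta}2 .$$

*Third, the average concentrates.* Hölder's inequality gives $\mathbb E_{x+z}|U|^{3/2}\le Cv(x)^{3/2}$ and $\pi(x+z)\le C\sqrt{\pi(x)}$. So the probability that any call in $N$ trials deviates is at most $CN\sqrt{\beta/\eta}\le0.1$.

For independent centered $Y_i$, the von Bahr–Esseen inequality [vBE] states that $\mathbb E|\sum Y_i|^{3/2}\le2\sum\mathbb E|Y_i|^{3/2}$. Thus the average of $N$ copies of $U-V$ is within $CN^{-1/3}\sigma\delta/\sqrt\eta$ of $\psi(x+z)$ in $L^{3/2}$. By the choice of $N$, it is within $\eta\delta/2$ with probability at least $0.9$.

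Each average is therefore within $\eta\delta$ of $\hat h(x+z)$ with probability at least $0.8$. Taking the median gives item 2. ∎

## 7 Correlated Sampling with Parity Checks

We view an $m$-tuple of points as an $m\times n$ matrix, or as a vector in $\mathbb R^m\otimes\mathbb R^n$. Put $\kappa=1/(4C_P+4)$.

**Lemma 7.1 (Correlated sampling).** Let $L$ be a large enough universal integer, let $r\in\mathbb N$, and let $m=Lr$. There are a number $\alpha\ge\sqrt{\kappa/2}$ and a randomized procedure that maps $\mathbf G\in\mathbb R^{r\times n}$ to a matrix $H$ and four $m$-tuples $X^1,\dots,X^4$, as follows. If $\mathbf G$ is standard Gaussian, then:

1. $H$ is uniform in $\{\pm m^{-1/2}\}^{2r\times m}$.
2. Each $X^g$ is within $e^{-r}$ of $\mu^{\otimes m}$ in total variation.
3. There is an event $\Omega$ of probability at least $1-e^{-r}$ such that the residual
$$\mathbf E=H\sum_{g=1}^4(-1)^gX^g-\alpha\binom0{\mathbf G}$$
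satisfies $\mathbb E\big[|\mathbf Ev|^2\,\mathbf 1_\Omega\big]\le Ce^{-r}|v|^2$ for every $v\in\mathbb R^n$.

### 7.1 Three Claims

Fix an integer $T\ge\sqrt n/\kappa$. Let $\tau=T^{-2}$ and $t_k=1+k\tau$, and define $K$ by $t_K=T$. Let $\lambda_k=\sqrt\tau/t_k$, so that $\frac12\le\sum_{k<K}\lambda_k^2\le2$.

A *path* is generated from $\vartheta_0\sim\mu*\gamma$ and independent $\xi_0,\dots,\xi_{K-1}\sim\gamma$ by
$$\vartheta_{k+1}=\vartheta_k+\tau\,a(t_k,\vartheta_k)+\sqrt\tau\,\xi_k .\tag{4}$$
Its *endpoint* is a sample $X\sim\mu_{T,\vartheta_K}$. Let $N_k=t_kA(t_k,\vartheta_k)$, and define the remainder $R$ by
$$X=a(1,\vartheta_0)+\sum_{k<K}\lambda_kN_k\xi_k+R.\tag{5}$$

**Claim 7.2.** The law of $X$ is within $\sqrt n/T$ of $\mu$ in total variation. Moreover,
$$0\preceq N_k\preceq I,\qquad\mathbb EN_k^2\succeq\kappa I,\qquad\mathbb P[|R|>T^{-1/4}]\le Cn/\sqrt T .$$

*Proof.* We compare with the process of Fact 3.3, by the Girsanov argument familiar from diffusion sampling. Let $\underline t$ be the last grid time not exceeding $t$. Since $a_t$ is a martingale with $\mathbb E|a_t|^2\le n$,
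$$\int_1^T\mathbb E|a_t-a_{\underline t}|^2dt\le\tau\sum_k\mathbb E|a_{t_{k+1}}-a_{t_k}|^2\le\tau n.\tag{6}$$
The sequence $\theta_{t_k}$ obeys (4) if we take $\sqrt\tau\,\xi_k=\int_{t_k}^{t_{k+1}}\big(dW_t+(a_t-a_{\underline t})\,dt\big)$. By Girsanov's theorem and (6), its relative entropy with respect to $(\vartheta_k)$ is at most $\tau n/2$. By Pinsker's inequality, the two sequences, together with their endpoints, are within $\sqrt n/T\le\kappa$ in total variation. This proves the first assertion, and $0\preceq N_k\preceq I$ follows from Fact 3.3.

It now suffices to prove $\mathbb E(tA_t)^2\succeq2\kappa I$ for $t\ge1$, and $\mathbb E|R|^2\le Cn/T$, for the continuous process.

Fix a unit vector $v$, and let $x=\mathbb E|tA_tv|^2$. By tensorization, $\theta_t/t=X+B_t/t$ has Poincaré constant at most $C_P+1$. As a function of $\theta_t/t$, the variable $\langle v,a_t\rangle$ has gradient $tA_tv$. The law of total variance gives
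$$1=\operatorname{Var}\langle v,a_t\rangle+\mathbb E\langle A_tv,v\rangle\le(C_P+1)x+\sqrt x .$$
If $x<2\kappa$, both terms on the right are less than $1/2$. Hence $x\ge2\kappa$.

Next,
$$R=(X-a_T)+\int_1^T(A_t-A_{\underline t})\,dW_t-\int_1^TA_{\underline t}(a_t-a_{\underline t})\,dt .$$
The first term has second moment at most $n/T$. So does the third, by Cauchy–Schwarz and (6).

For the second term, note that $A_t+a_ta_t^\top$ and $a_ta_t^\top-\int_1^tA_u^2\,du$ are martingales. Hence so is $M_t=A_t+\int_1^tA_u^2\,du$. Since $0\preceq A_t\preceq I/t$, we have $\|M_T-M_1\|_{\rm HS}^2\le4n$ and
$$\|A_t-A_{\underline t}\|_{\rm HS}\le\|M_t-M_{\underline t}\|_{\rm HS}+\tau\sqrt n .$$
Arguing as in (6), we get $\int_1^T\mathbb E\|A_t-A_{\underline t}\|_{\rm HS}^2\,dt\le10\tau n$. Itô's isometry finishes the proof. ∎

Let $\mathbf h_1,\dots,\mathbf h_m$ be the columns of the random matrix $H$.

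**Claim 7.3.** Let $Q_1,\dots,Q_m$ be i.i.d. $n\times n$ matrices, independent of $H$, with $0\preceq Q_i\preceq I$ and mean $\bar Q$. If $L$ is large enough, one can write
$$\sum_i\mathbf h_i\mathbf h_i^\top\otimes Q_i=\tilde\Sigma+P^+-P^-,$$
where $\|\tilde\Sigma-I\otimes\bar Q\|\le\kappa/5$, $P^\pm\succeq0$, and for every unit vector $v$,
$$\mathbb E\operatorname{tr}\big[(P^++P^-)(I\otimes vv^\top)\big]\le e^{-r}.$$

*Proof.* Let $Y_i=\mathbf h_i\mathbf h_i^\top-I/m$. The matrix in question is $I\otimes\bar Q+E_1+E_2$, where
$$E_1=\sum_iY_i\otimes Q_i,\qquad E_2=I\otimes\frac1m\sum_i(Q_i-\bar Q).$$
Put $p=2r$ and $\Phi(E)=\mathbb E\operatorname{tr}[E(I\otimes vv^\top)]$.

Every nonzero entry of $Y_i$ is $1/m$ times a product of two signs, so $\mathbb E\operatorname{tr}(Y_{i_1}\cdots Y_{i_p})\ge0$. As in [HT], this positivity lets us discard the matrix coefficients. By Fact 3.5,
$$\Phi(E_1^p)=\sum_{i_1,\dots,i_p}\mathbb E\operatorname{tr}(Y_{i_1}\cdots Y_{i_p})\;\mathbb E\langle Q_{i_1}\cdots Q_{i_p}v,v\rangle\le\mathbb E\operatorname{tr}(HH^\top-I)^p\le p\Big(\frac C{\sqrt L}\Big)^p .$$

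In the expansion of $E_2^p$, a word in which some index occurs exactly once has mean zero. The other words use at most $p/2$ distinct indices, so there are at most $(2em/p)^{p/2}(p/2)^p$ of them. Each contributes at most $p\,m^{-p}$ to $\Phi$. Hence $\Phi(E_2^p)\le p(e/L)^{p/2}$.

Split each $E_j$ spectrally as $E_j^0+E_j^+-E_j^-$, according to whether the eigenvalue lies in $[-\kappa/10,\kappa/10]$, above it, or below it. Then $E_j^++E_j^-\preceq(10/\kappa)^{p-1}E_j^p$. Take $\tilde\Sigma=I\otimes\bar Q+E_1^0+E_2^0$ and $P^\pm=E_1^\pm+E_2^\pm$. We obtain $\Phi(P^++P^-)\le2p\,\big(C/(\kappa\sqrt L)\big)^p$, which is at most $e^{-r}$ for large $L$. ∎

**Claim 7.4.** Let $\bar\Sigma\succeq\kappa I$, and let $\tilde\Sigma_1,\dots,\tilde\Sigma_4$ be symmetric with $\|\tilde\Sigma_g-\bar\Sigma\|\le\kappa/5$. Given $\omega\sim N(0,\Pi)$ with $\Pi\preceq\kappa I$, one can sample $\zeta_1,\dots,\zeta_4$ with $\zeta_g\sim N(0,\tilde\Sigma_g)$ and $\sum_g\zeta_g=\omega$.

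*Proof.* Let $V_g=2\tilde\Sigma_g-\frac16\sum_l\tilde\Sigma_l-\frac1{12}\Pi$. Then $V_g\succeq\big(\frac43-\frac8{15}-\frac1{12}\big)\kappa I\succeq0$. Sample independent $u_g\sim N(0,V_g)$, and put $\zeta_g=\frac14\omega+u_g-\frac14\sum_lu_l$. These vectors sum to $\omega$. The covariance of $\zeta_g$ is $\frac1{16}\Pi+\frac12V_g+\frac1{16}\sum_lV_l=\tilde\Sigma_g$. ∎

### 7.2 Proof of Lemma 7.1

Take $T=\lceil(Cnm^2e^r)^2\rceil$ with $C$ large, and $\alpha=(\kappa\sum_k\lambda_k^2)^{1/2}$. Let $\Pi$ be $\kappa$ times the projection of $\mathbb R^{2r}\otimes\mathbb R^n$ onto its last $r$ rows.

> **Algorithm 3: CorrelatedSampling$(\mathbf G)$.**
>
> 1. Sample $H$. Sample i.i.d. $\omega_0,\dots,\omega_{K-1}\sim N(0,\Pi)$, conditioned on $\sum_k\lambda_k\omega_k=\alpha\binom0{\mathbf G}$.
> 2. Sample $m$ independent points from $\mu*\gamma$. Start four paths $(g,i)$, $g=1,\dots,4$, at the $i$-th point.
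> 3. For $k=0,\dots,K-1$:
>    - For each $g$, let $\Gamma_g=(H\otimes I)\operatorname{diag}(N_k^{g,1},\dots,N_k^{g,m})$. Write $\Gamma_g\Gamma_g^\top=\tilde\Sigma_g+P_g^+-P_g^-$ by the splitting in Claim 7.3, with $Q_i=(N_k^{g,i})^2$ and $\bar Q=\mathbb EN_k^2$.
>    - Obtain $\zeta_1,\dots,\zeta_4$ from $\omega_k$ by Claim 7.4, with $\bar\Sigma=I\otimes\bar Q$.
>    - For each $g$, sample a fresh $Z_{g,k}^+\sim N(0,P_g^+)$. Then sample $(\xi_k^g,Z_{g,k}^-)\sim N(0,I_{mn})\otimes N(0,P_g^-)$, conditioned on
>    $$(-1)^g\Gamma_g\xi_k^g+Z_{g,k}^-=\zeta_g+Z_{g,k}^+.\tag{7}$$
>    - Advance path $(g,i)$ by (4), using the $i$-th row of $\xi_k^g$.
> 4. Sample the endpoints $X_i^g$ independently. Output them together with $H$.

Suppose that $\mathbf G$ is standard Gaussian. Then the $\omega_k$ are unconditionally i.i.d., and independent of $H$ and of the starting points. Let the *past* at step $k$ consist of $H$, the starting points, and all variables with time index less than $k$. The vector $\omega_k$ is independent of the past.

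*The marginals.* Given the past, the right side of (7) is a centered Gaussian with covariance $\tilde\Sigma_g+P_g^+=\Gamma_g\Gamma_g^\top+P_g^-$. This is also the law of the left side before conditioning. Hence, given the past, $(\xi_k^g,Z_{g,k}^-)$ has law $N(0,I_{mn})\otimes N(0,P_g^-)$.

It follows that for each fixed $g$, the $m$ paths $(g,i)$ are independent copies of (4), and are independent of $H$. Items 1 and 2 follow, using Claim 7.2. The independence hypotheses of Claim 7.3 also hold, for every $g$ and $k$.

*The residual.* Take the alternating sum of (5) over $g$. The initial terms cancel, because the four paths with index $i$ start together. By (7) and $\sum_g\zeta_g=\omega_k$,
$$\mathbf E=\sum_g\sum_k\lambda_k(Z_{g,k}^+-Z_{g,k}^-)+H\sum_g(-1)^gR^g,$$
where $R^g$ is the tuple of remainders.

For fixed $g$, the sum over $k$ is a martingale. If $Z\sim N(0,P)$, then $\mathbb E|Zv|^2=\operatorname{tr}[P(I\otimes vv^\top)]$. So Claim 7.3 gives
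$$\mathbb E\Big|\sum_k\lambda_k(Z_{g,k}^+-Z_{g,k}^-)v\Big|^2\le2e^{-r}|v|^2\sum_k\lambda_k^2\le4e^{-r}|v|^2 .$$

Let $\Omega$ be the event that all $4m$ remainders have norm at most $T^{-1/4}$. By Claim 7.2, it fails with probability at most $Cmn/\sqrt T\le e^{-r}$. Since $\|H\|^2\le2r$, on $\Omega$ the last term of $\mathbf E$ has squared operator norm at most $32rm/\sqrt T\le e^{-r}$. This proves item 3. ∎

### 7.3 Proof of Lemma 5.2

Fix $L$ so that Lemma 7.1 holds and, by Fact 3.5, the singular values of $H$ lie in $[1/2,2]$ with probability at least $1-e^{-r}$. Let $D$ be as in Fact 3.5, and set $\varepsilon_0=1/(192D^2)$. Let $r=\lceil C_3(b+\log(1/\beta))\rceil$. Below we discard a constant number of events. For a large enough universal $C_3$, their total probability is at most $\beta$.

The procedure $F_\beta$ places its input in a uniformly random row $j$ of $\mathbf G$, fills the other rows with fresh Gaussians, and runs Algorithm 3. On a Gaussian input, $\mathbf G$ is standard Gaussian, and $j$ is independent of $\mathbf G$ and of everything computed from it.

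If the singular values of $H$ are not in $[1/2,2]$, the procedure outputs $0$. Discard this event, the failure of Fact 3.5(2), and the failure of $\Omega$. Define
$$\Delta=H^\top(HH^\top)^{-1}\mathbf E,\qquad z^0=\Big(\sum_{g=1}^4(-1)^gX^g-\Delta\Big)w\in\mathbb R^m .$$
Then $H'z^0=0$ and $H''z^0=\alpha\mathbf Gw$ exactly. Also $|\Delta v|\le2|\mathbf Ev|$ for all $v$. We use $f$ to form a noisy copy $z$ of $z^0$.

*Case I: $\Lambda\le n$.* Let $z_i=\sum_g(-1)^gf(X_i^g)$. By Lemma 7.1 and Markov's inequality, $|\Delta w|\le\delta$ outside a further event of probability $Ce^{-r}\Lambda^2$, which we discard.

*Case II: $\Lambda>n$.* Here $w$ may be arbitrarily large, so we measure $\Delta w$. Let $\nu=e^{-r/4}$. Summing item 3 of Lemma 7.1 over a basis shows that $\|\Delta\|_{\rm HS}\le\nu/9$ outside a further event of probability $Cne^{-r/2}$. Discard that event, and replace $\Delta$ by $0$ whenever the bound fails. For fresh $Y_1,\dots,Y_m\sim\mu$, put
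$$X_i^5=(1-\nu)Y_i,\qquad X_i^6=X_i^5+\Delta_i,\qquad z_i=\sum_{g=1}^4(-1)^gf(X_i^g)+f(X_i^5)-f(X_i^6).$$
For $|u|\le1/9$, log-concavity and Fact 3.4 give $p_\mu((1-\nu)y+\nu u)\ge e^{-Cn\nu}p_\mu(y)$. So $(1-\nu)Y_i+\nu u$ has density at most $(1-\nu)^{-n}e^{Cn\nu}p_\mu$. Conditioning on $\Delta$, we see that $X^5$ and $X^6$ are each within $Cmn\nu$ of $\mu^{\otimes m}$ in total variation.

*Decoding.* Call a point *bad* if $|f-h|>\delta$ there. By Chernoff's bound, a tuple has more than $2\varepsilon_0m$ bad points with probability at most $e^{-\varepsilon_0m/3}$ plus its distance from $\mu^{\otimes m}$. Discard these events.

The constant $h(0)$ cancels in each $z_i$. So in both cases $|z_i-z_i^0|\le6\delta$ for all $i$ outside a set $B$ with $|B|\le12\varepsilon_0m=m/(16D^2)$.

Following [CT], let $\hat z$ minimize $\|z-\hat z\|_1$ over $\ker H'$. The procedure outputs $(H''\hat z)_j/\alpha$.

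Put $u=\hat z-z^0\in\ker H'$. Minimality and the triangle inequality give
$$\|u_{B^c}\|_1-\|u_B\|_1\le2\|(z-z^0)_{B^c}\|_1\le12\delta m .$$
By Fact 3.5, $\|u_B\|_1\le\sqrt{|B|}\,|u|\le\|u\|_1/4$. Hence $\|u\|_1\le24\delta m$, and $|u|\le24D\delta\sqrt m$.

The error of the output is $(H''u)_j/\alpha$. Let $e$ equal this error outside the discarded events, and $0$ on them. Then $e$ is bounded. Averaging over the independent index $j$ gives
$$\mathbb Ee^2\le\frac{(48D\delta)^2\,m}{\alpha^2r}\le C\delta^2 .$$
The procedure makes at most $6m=O(b+\log(1/\beta))$ queries. ∎

## 8 Future Directions

We do not know whether the factor $b$ is needed. For Gaussian marginals, two queries give a Gaussian oracle with a small constant failure probability, which suffices for Theorem 5.1. A bounded number of queries might suffice for every log-concave marginal, even when $\Lambda=\infty$.

For higher degrees, Proposition 4.1 rules out dimension-free recovery of the polynomial itself. It leaves open the recovery of some other canonical function that agrees with the polynomial on typical inputs.
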